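# A Sharp Speed Limit for Annealing Short IRLS

Claude

*Autonomous unpublished manuscript*

## Abstract

The short Iterative Reweighted Least Squares algorithm (sIRLS-$p$) of Mohan and Fazel seeks a low-rank matrix in an affine set by taking gradient steps on a smooth approximation to the rank. In practice its smoothing parameter is divided by a constant $\eta>1$ at every step, and $\eta$ is tuned by trial.

We show that $\eta$ determines which matrices the algorithm can return. Let $\lambda$ be the smallest eigenvalue of the sampling operator on the tangent space at a feasible matrix. For every $0\le p<1$, that matrix attracts an open set of starting points if $\eta<(1-\lambda)^{-2}$, and only a null set if $\eta>(1-\lambda)^{-2}$. More generally, for $0\le p\le1$, arbitrary data and almost every start, the output is a well-conditioned solution, and its rank obeys a lower bound computable from the data. For random matrix completion with sampling rate $\rho$ and the usual zero-filled start, we prove a sharp transition at $\eta=(1-\rho)^{-2}$. Below it, incoherent low-rank matrices are recovered exactly, whatever their condition number. Above it, recovery fails, and from almost every start even a rank-one incoherent $n\times n$ matrix is completed to a matrix of rank proportional to $n$.

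**Keywords:** Matrix Rank Minimization, Matrix Completion, Iterative Reweighting, Annealing, Phase Transition

## 1. Introduction

Given a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$ and data $b$, the affine rank minimization problem is

$$\text{minimize }\ \operatorname{rank}(X)\qquad\text{subject to }\ \mathcal A(X)=b.$$

Its best known instance is matrix completion, where $\mathcal A$ reads the entries of an unknown matrix $X_0$ in an index set $\Omega$.

Mohan and Fazel (2012) replace the rank by $\operatorname{Tr}(X^TX+\gamma I)^{p/2}$ for $0<p\le1$, or by $\log\det(X^TX+\gamma I)$ for $p=0$. Their fastest method, sIRLS-$p$, takes one projected gradient step per weight update. Their convergence theory concerns parameters $\gamma^k$ with a positive limit, while their experiments use $\gamma^k=\gamma^0/\eta^k$. After observing that harder instances need smaller $\eta$, they choose $\eta=1.1$ for easy problems and $\eta=1.03$ for hard ones.

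One might attribute the need for slow annealing to local minima. We find an obstruction that is present arbitrarily close to the solution, and even in the convex case. It answers the following question: *for a given ratio $\eta$, which matrices can short IRLS converge to?*

### 1.1 Short IRLS with a geometric schedule

Let $\mathcal L=\{X:\mathcal A(X)=b\}$ be nonempty. Let $\Pi$ be the orthogonal projector onto the null space $\mathcal N\ne\{0\}$ of $\mathcal A$.

> **Data:** $\mathcal A$, $b$, a start $X^0\in\mathcal L$, $\gamma^0>0$, $\eta>1$
> **for** $k=0,1,2,\dots$ **do**
> $\quad W^k=\big((X^k)^TX^k+\gamma^kI\big)^{p/2-1}$
> $\quad X^{k+1}=X^k-(\gamma^k)^{1-p/2}\,\Pi(X^kW^k)$
> $\quad \gamma^{k+1}=\gamma^k/\eta$
> **end**
>
> **Algorithm 1:** sIRLS-$p$ with a geometric schedule, $0\le p\le1$

For matrix completion, $\Pi=\mathcal P_{\Omega^c}$ keeps the unobserved entries. With $X^0=\mathcal P_\Omega(X_0)$, this is Algorithm 3 of Mohan and Fazel (2012). The steps are summable, so the iterates always have a limit $\bar X$, which we call the *output*.

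### 1.2 Contributions

For a matrix $X$ with thin SVD $U\Sigma V^T$, let $T_X=\{UA^T+BV^T\}$ be the tangent space at $X$ to the manifold of matrices of the same rank. Write $P_X$ and $P_X^\perp$ for the orthogonal projectors onto $T_X$ and its complement.

**Definition 1.1** *For $X\in\mathcal L$, let $\mathcal H_X$ be the operator $\Pi P_X^\perp$ on $\mathcal N$, and let $\lambda(X)\in[0,1]$ be its smallest eigenvalue. The* critical ratio *of $X$ is*
$$\eta^*(X)=(1-\lambda(X))^{-2}\in[1,\infty].$$

Equivalently, $\lambda(X)=1-\|\Pi P_X\|^2$. For matrix completion and $X\neq 0$, this is the minimum of $\|\mathcal P_\Omega Z\|_F^2$ over unit-norm $Z\in T_X$. Our results are the following.

- **A sharp limit for every instance.** For $p<1$, a feasible matrix attracts an open set of starts if $\eta<\eta^*$, and a null set if $\eta>\eta^*$ (Theorem 3.4). The threshold does not depend on $p$, on $\gamma^0$, or on the nonzero singular values. The negative half also holds for $p=1$.

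- **An implicit bias.** For almost every start, $\mathcal H_{\bar X}$ has no eigenvalue in $(0,1-\eta^{-1/2})$ (Theorem 3.3). No assumption on $\mathcal A$ or $b$ is needed. This forces a lower bound on the rank of the output (Corollary 3.5).

- **A global transition.** For random completion at a fixed sampling rate $\rho$, the algorithm with its usual start succeeds for $\eta<(1-\rho)^{-2}$ and fails for $\eta>(1-\rho)^{-2}$ (Theorem 4.1). To our knowledge, the positive half is the first exact recovery guarantee for sIRLS-$p$ with $p<1$.

### 1.3 Related Work

The closest work on schedules is that of Krämer (2025), for IRLS-0 with exact least squares steps. He shows by example that rapid decay of $\gamma$ can produce a wrong limit, proves a positive result for sufficiently slow decay, and studies geometric schedules numerically. We know of no earlier result that identifies a critical ratio for a matrix IRLS method.

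Most recovery guarantees for IRLS instead adapt the smoothing to the singular values of the iterate, using a rank estimate. This includes Fornasier et al. (2011), the local results of Kümmerle and Sigl (2018) and Kümmerle and Mayrink Verdun (2021), and the recent linear rates for $p=1$ of Kümmerle et al. (2026). Other nonconvex methods complete matrices from far fewer entries than Theorem 4.1 uses (e.g., Cai et al., 2026). The sharpness claimed in that theorem concerns $\eta$.

The operator $\mathcal H_X$ is known from iterative hard thresholding, whose local rate is $1-\lambda(X)$ (Vu et al., 2022). There a small positive $\lambda$ slows convergence, whereas here it prevents convergence to $X$. For subgradient methods with geometric step sizes, conditions linking the ratio to a condition number go back to Goffin (1977).

Our proofs borrow three ideas. The rescaling in Section 2 is analogous to the similarity variables of Giga and Kohn (1985). Convergence of the rescaled iterates uses a theorem of Absil et al. (2005). The measure-zero statements adapt the cone argument of stable manifold theory (Shub, 1987) and its use in saddle avoidance (Lee et al., 2016; Panageas and Piliouras, 2017). The additional difficulty here is that the rescaling is centered at the unknown output, which may range over a continuum.

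Section 2 introduces the rescaled iteration, and Section 3 proves the deterministic results. Section 4 treats random matrix completion. Section 5 relates the results to the published experiments.

**Notation.** We write $\|\cdot\|$ for the spectral norm of a matrix, and for the norm of an operator on matrices induced by $\|\cdot\|_F$. The manifold of rank-$R$ matrices is $\mathcal M_R$. Null sets refer to Lebesgue measure on $\mathcal L$. We put $\mathcal Q=I-\Pi$ and
$$\theta=\eta^{-1/2},\qquad \epsilon_k=\sqrt{\gamma^k}=\epsilon_0\theta^k .$$
Thus $\eta<\eta^*(X)$ if and only if $\lambda(X)>1-\theta$.

## 2. The rescaled iteration

Define
$$\psi(Y)=Y(Y^TY+I)^{p/2-1}.$$
This is the gradient of the real analytic function $F(Y)=\frac1p\operatorname{Tr}\big((Y^TY+I)^{p/2}-I\big)$, read as $\frac12\log\det(Y^TY+I)$ when $p=0$. It acts on singular values through the odd scalar function $\psi(x)=x(1+x^2)^{p/2-1}$, which satisfies $0\le\psi(x)\le\min(x,1)$ for $x\ge0$.

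Algorithm 1 is $X^{k+1}=X^k-\epsilon_k\Pi\psi(X^k/\epsilon_k)$. Since $\|\psi(Y)\|_F\le\sqrt n$,
$$\|X^k-\bar X\|_F\le \frac{\sqrt n}{1-\theta}\,\epsilon_k. \tag{1}$$
For any reference matrix $X\in\mathcal L$, the rescaled errors $E^k=(X^k-X)/\epsilon_k\in\mathcal N$ satisfy
$$E^{k+1}=G_k(X,E^k),\qquad G_k(X,E):=\theta^{-1}\big(E-\Pi\psi(X/\epsilon_k+E)\big). \tag{2}$$
By (1), *the output equals $X$ if and only if $\{E^k\}$ is bounded.*

We need two lemmas on $\psi$, both proved in Appendix A. Write $\psi[a,b]=(\psi(a)-\psi(b))/(a-b)$, with $\psi[a,a]=\psi'(a)$.

**Lemma 2.1** *Let $Y=\sum_{i\le R}\sigma_iu_iv_i^T$ be a thin SVD.*

*(a) The self-adjoint operator $D\psi(Y)$ is the identity on $T_Y^\perp$. On $T_Y$ it has eigenvectors $u_iv_j^T\pm u_jv_i^T$ with eigenvalues $\psi[\sigma_i,\pm\sigma_j]$. The remaining eigenvectors are $u_iv^T$ and $uv_i^T$, for $v$ orthogonal to all $v_j$ and $u$ orthogonal to all $u_j$, with eigenvalue $\psi[\sigma_i,0]$. All eigenvalues on $T_Y$ lie in $(-1,1)$.*

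*(b) $\|D\psi(Y)-D\psi(Y')\|\le2\|Y-Y'\|$ for all $Y'$.*

*(c) If $p<1$, then $\|\psi(Y)-\psi(Y')\|_F\le C_p\sqrt{\operatorname{rank}(Y-Y')}$ for all $Y'$.*

For $p<1$, put $S_X=0$ and $\nu=1-p$. For $p=1$, put $S_X=UV^T$ and $\nu=1$.

**Lemma 2.2** *As $\epsilon\to0$, uniformly for $X$ in a compact subset of $\mathcal M_R$ and $E$ in a bounded set,*
$$D\psi(X/\epsilon+E)P_X=O(\epsilon), \tag{3}$$
$$\psi(X/\epsilon+E)=S_X+\psi(P_X^\perp E)+O(\epsilon^\nu), \tag{4}$$
$$D\psi(X/\epsilon+E)=P_X^\perp D\psi(P_X^\perp E)P_X^\perp+o(1). \tag{5}$$

By (4), iteration (2) is asymptotically gradient descent on $\mathcal N$, with step size $1/\theta$, for
$$\Phi_X(E)=\langle S_X,E\rangle+F(P_X^\perp E)-\frac{1-\theta}{2}\|E\|_F^2 .$$
Annealing therefore acts as a repulsive quadratic term. Since $\nabla^2\Phi_X\preceq\mathcal H_X-(1-\theta)I$ everywhere, each eigenvalue of $\mathcal H_X$ below $1-\theta$ creates an unstable direction.

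## 3. sIRLS-$p$: Theoretical results

Throughout this section, $\mathcal A$, $b$, $p\in[0,1]$, $\gamma^0$ and $\eta$ are fixed and arbitrary.

### 3.1 Convergence of the rescaled iterates

We use the following theorem of Absil et al. (2005). Let $\Psi$ be real analytic on a Euclidean space, and let $\{z_k\}$ be a bounded sequence along which $\Psi$ strictly decreases. If $\Psi(z_k)-\Psi(z_{k+1})\ge c\|\nabla\Psi(z_k)\|\,\|z_{k+1}-z_k\|$ for some $c>0$ and all $k$, then $\{z_k\}$ converges.

**Lemma 3.1** *For every start, $E^k=(X^k-\bar X)/\epsilon_k$ converges.*

**Proof** The sequence is bounded by (1). Let $\Phi=\Phi_{\bar X}$ and $d_k=E^{k+1}-E^k$. By (2) and (4),
$$\|\nabla\Phi(E^k)+\theta d_k\|_F\le t_k:=C\theta^{\nu k}$$
for some $C>0$. Since $\nabla^2\Phi\preceq\theta I$,
$$\Phi(E^{k+1})-\Phi(E^k)\le-\frac\theta2\|d_k\|_F^2+t_k\|d_k\|_F\le-\frac\theta4\|d_k\|_F^2+\frac{t_k^2}{\theta}.$$
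Set $z_k=(E^k,t_k)$ and $\Psi(E,t)=\Phi(E)+Kt^2$, where $K(1-\theta^{2\nu})=1/\theta+\theta/4$. Then
$$\Psi(z_k)-\Psi(z_{k+1})\ge\frac\theta4\big(\|d_k\|_F^2+t_k^2\big).$$
Both $\|\nabla\Psi(z_k)\|$ and $\|z_{k+1}-z_k\|$ are $O(\|d_k\|_F+t_k)$, so the cited theorem applies. ■

**Lemma 3.2** *For every $K$, the map $X^0\mapsto X^K$ is a continuous surjection of $\mathcal L$ onto itself, and preimages of null sets are null.*

**Proof** It suffices to treat one step, $X\mapsto X-\epsilon\Pi\psi(X/\epsilon)$. This is the identity plus a bounded continuous map, so it is onto by Brouwer's theorem.

Its derivative is the compression of $I-D\psi(X/\epsilon)$ to $\mathcal N$. By Lemma 2.1(a), $I-D\psi(X/\epsilon)$ is positive semidefinite with kernel $T_X^\perp$. The derivative is therefore invertible whenever $\mathcal N\cap T_X^\perp=\{0\}$. This holds at a feasible $X$ of maximal rank, because adding a nonzero element of $T_X^\perp$ increases the rank.

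The Jacobian determinant is thus a nonzero analytic function. Outside its zero set, which is null, the step is a local diffeomorphism. ■

### 3.2 The speed limit

**Theorem 3.3** *For almost every $X^0\in\mathcal L$, the operator $\mathcal H_{\bar X}$ has no eigenvalue in $(0,1-\eta^{-1/2})$.*

**Proof** Let $\mathcal S$ be the set of $X\in\mathcal L$ for which $\mathcal H_X$ has such an eigenvalue. Fix $X_*\in\mathcal S$, of rank $R$, and any $E_*\in\mathcal N$. Let $P_0$ be the projector onto $\ker\mathcal H_{X_*}=\mathcal N\cap T_{X_*}$, and let $\ell$ be the dimension of this space.

*Step 1: there are more than $\ell$ unstable directions.* On $\mathcal N$ define
$$J=\theta^{-1}\big(I-\Pi P_{X_*}^\perp D\psi(P_{X_*}^\perp E_*)P_{X_*}^\perp\big).$$
This operator is self-adjoint, and $J\succeq\theta^{-1}(I-\mathcal H_{X_*})\succeq0$. Split $\mathcal N=\mathcal N^u\oplus\mathcal N^s$ according to whether the eigenvalues of $J$ exceed $1$ or lie in $[0,1]$. At least $\ell+1$ eigenvalues of $\mathcal H_{X_*}$ are below $1-\theta$, so
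$$\dim\mathcal N^u\ge\ell+1. \tag{6}$$
Let $1+7\alpha$ be the smallest eigenvalue of $J$ on $\mathcal N^u$.

*Step 2: local estimates.* There are a neighborhood $\mathcal U$ of $X_*$ in $\mathcal M_R$, an open ball $\mathcal V\subset\mathcal N$ around $E_*$, and constants $C,K_0$ such that
$$\|G_k(X,E)-G_k(X',E')-J(E-E')\|_F\le\alpha\|E-E'\|_F+C\|X-X'\|_F \tag{7}$$
for $X,X'\in\mathcal U$, $E,E'\in\mathcal V$ and $k\ge K_0$. The dependence on $E$ follows from (5). For the dependence on $X$, join $X$ to $X'$ by a curve in $\mathcal M_R$ of length at most $2\|X-X'\|_F$. Its velocity is tangent to $\mathcal M_R$, so (3) cancels the factor $1/\epsilon_k$ in the derivative of $G_k$ along it.

After shrinking $\mathcal U$, we also have
$$\|X-X'\|_F\le2\|P_0(X-X')\|_F\qquad\text{for }X,X'\in\mathcal U\cap\mathcal L. \tag{8}$$
To see this, let $\lambda_+$ be the least positive eigenvalue of $\mathcal H_{X_*}$ and let $Z=X-X'\in\mathcal N$. Then $\|P_{X_*}^\perp Z\|_F\ge\sqrt{\lambda_+}\,\|Z-P_0Z\|_F$. Secants of $\mathcal M_R$ near $X_*$ are nearly tangent, so $\|P_{X_*}^\perp Z\|_F\le\frac12\sqrt{\lambda_+}\,\|Z\|_F$ when $\mathcal U$ is small. These two inequalities give (8).

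*Step 3: trapped runs form a null set.* Fix $K\ge K_0$. Call a run *trapped* if $\bar X\in\mathcal U$ and $E^k=(X^k-\bar X)/\epsilon_k\in\mathcal V$ for all $k\ge K$.

Take two trapped runs. Let $a_k$ and $b_k$ be the norms of the components of $E^k-E'^k$ in $\mathcal N^u$ and $\mathcal N^s$, and put $w=C\|\bar X-\bar X'\|_F/\alpha$. By (7),
$$a_{k+1}\ge(1+7\alpha)a_k-\alpha(a_k+b_k+w),\qquad b_{k+1}\le b_k+\alpha(a_k+b_k+w).$$
If $a_k>\max(b_k,w)$, then $a_{k+1}\ge(1+4\alpha)a_k$ and $b_{k+1}\le(1+3\alpha)a_k$. The inequality would then persist and force $a_k\to\infty$, which is impossible in $\mathcal V$. Hence
$$a_K\le\max(b_K,w). \tag{9}$$

By (8) and (9), among trapped runs $X^K=\bar X+\epsilon_KE^K$ is a Lipschitz function of $P_0\bar X$ and the $\mathcal N^s$ component of $E^K$. By (6), these parameters lie in a space of dimension $\ell+\dim\mathcal N^s<\dim\mathcal L$. The possible values of $X^K$ therefore form a null set. By Lemma 3.2, so do the starts of trapped runs.

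*Step 4: covering.* For each $R$, countably many of the sets $\mathcal U\times\mathcal V$ cover $(\mathcal S\cap\mathcal M_R)\times\mathcal N$. By Lemma 3.1, every run with $\bar X\in\mathcal S$ is trapped for one of these sets and some $K$. The starts of such runs thus lie in a countable union of null sets. ■

**Theorem 3.4** *Let $X_0\in\mathcal L$, and let $\mathcal B$ be the set of starts whose output is $X_0$.*

*(a) If $0\le p<1$ and $\eta<\eta^*(X_0)$, then $\mathcal B$ has nonempty interior. For sufficiently small $\gamma^0$, it contains a neighborhood of $X_0$.*

*(b) If $0\le p\le1$ and $\eta>\eta^*(X_0)$, then $\mathcal B$ is a null set.*

**Proof** (a) Choose $c>0$ with $1-\lambda(X_0)+c^2<\theta$. Since $|x-\psi(x)|\le|x|^3$, estimate (4) gives
$$\|G_k(X_0,E)\|_F\le\frac{1-\lambda(X_0)+c^2}{\theta}\,\|E\|_F+O(\epsilon_k^{1-p})\qquad(E\in\mathcal N,\ \|E\|_F\le c).$$
Once $\epsilon_K$ is small enough, the ball of radius $c$ is invariant for all $k\ge K$. Every run with $\|X^K-X_0\|_F<c\epsilon_K$ then has output $X_0$. By Lemma 3.2, these runs start from a nonempty open set. If $\gamma^0$ is small, we may take $K=0$.

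(b) Repeat the preceding proof with $\mathcal S=\mathcal U=\{X_0\}$. Now $w=0$, so (9) makes $X^K$ a Lipschitz function of the $\mathcal N^s$ component of $E^K$ alone. In place of (6) and (8) we only need $\dim\mathcal N^u\ge1$, which follows from $\lambda(X_0)<1-\theta$. ■

For example, take the $2\times2$ all-ones matrix with one entry hidden. Here $\lambda=1/4$, so $\eta^*=16/9$. With $\eta=2$, almost every run misses the rank-one completion, however close to it the run begins.

### 3.3 Conditioning and rank of the output

Let $X_{\rm ls}$ be the feasible matrix of least Frobenius norm. For matrix completion, it is the zero-filled data matrix.

**Corollary 3.5** *For almost every start, all nonzero singular values of $\mathcal QP_{\bar X}$ are at least $\sqrt{1-\eta^{-1/2}}$. Moreover, $R=\operatorname{rank}(\bar X)$ satisfies*
$$\sum_{i\le2R}\sigma_i^2(X_{\rm ls})\ \ge\ (1-\eta^{-1/2})\,\|X_{\rm ls}\|_F^2. \tag{10}$$

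**Proof** Write $P=P_{\bar X}$. Suppose $\mathcal QP\mathcal QY=tY$ with $Y\ne0$ and $0<t<1$. Then $\mathcal QY=Y$, and $Z=\Pi PY=PY-tY$ is nonzero. Also
$$\Pi P^\perp Z=-t\,\Pi(Y-PY)=tZ.$$
So $t$ is an eigenvalue of $\mathcal H_{\bar X}$, and $t\ge1-\theta$ by Theorem 3.3. This proves the first claim.

Since $\bar X\in T_{\bar X}$, the matrix $X_{\rm ls}=\mathcal Q\bar X$ lies in the range of $\mathcal QP$, which is also the range of $\mathcal QP\mathcal Q$. Hence $\|PX_{\rm ls}\|_F^2\ge(1-\theta)\|X_{\rm ls}\|_F^2$. Finally, $\|PX_{\rm ls}\|_F$ is the inner product of $X_{\rm ls}$ with a unit-norm matrix in $T_{\bar X}$, or zero. Such a matrix has rank at most $2R$, which gives (10). ■

The first claim says that the linearized recovery problem at the output has condition number at most $(1-\eta^{-1/2})^{-1/2}$. The second can be checked before running the algorithm, and it can be severe.

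**Corollary 3.6** *Fix $\eta>1$ and $0\le p\le1$. Let $X_0\ne0$ be a deterministic $n\times n$ matrix, and let $\mathcal A$ consist of $1\le q=o(n^2)$ independent standard Gaussian measurements. With probability tending to one, for every $\gamma^0$ and almost every start,*
$$\operatorname{rank}(\bar X)\ge(1-o(1))\,\frac{1-\eta^{-1/2}}{8}\,n .$$

**Proof** Take $\|X_0\|_F=1$ and put $\beta=\|\mathcal QX_0\|_F^2$, so that $\mathbb E\beta=q/n^2\to0$. By rotation invariance,
$$X_{\rm ls}/\|X_{\rm ls}\|_F=\sqrt\beta\,X_0+\sqrt{1-\beta}\,\Gamma,$$
where $\Gamma$ is uniform on the unit sphere orthogonal to $X_0$. Writing $\Gamma$ as a projected and normalized Gaussian matrix shows that $\|\Gamma\|\le(2+o(1))/\sqrt n$ with high probability. Now (10) gives $\sqrt{1-\theta}\le\sqrt\beta+\sqrt{2R}\,\|\Gamma\|$. ■

Nuclear norm minimization recovers rank-$r$ matrices from $Cnr$ such measurements (Candès and Plan, 2011). Corollary 3.6 shows that for $r=o(n)$, no fixed ratio $\eta$ transfers this guarantee to sIRLS-1.

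## 4. A sharp transition for Matrix Completion

We now analyze the algorithm from its prescribed start. Let $X_0=U\Sigma V^T$ be a deterministic $n\times n$ matrix of rank $r\ge1$. Assume that the rows of $U$ and $V$ have squared norm at most $\mu r/n$. Each entry is observed independently with probability $\rho$. Following Mohan and Fazel (2012), set
$$X^0=\mathcal P_\Omega(X_0),\qquad\gamma^0=\gamma_c\|X_0\|^2 .$$

**Theorem 4.1** *Fix $0\le p<1$, $0<\rho<1$, $\gamma_c>0$ and $\eta>1$. The following hold with probability tending to one as $n\to\infty$, with $c,C>0$ depending only on these four parameters.*

*(a) If $\eta<(1-\rho)^{-2}$ and $\mu^2r^3=o(n/\log n)$, then*
$$\|X^k-X_0\|_F\le C\sqrt r\,\|X_0\|\,\eta^{-k/2}\qquad\text{for all }k.$$

*(b) If $\eta>(1-\rho)^{-2}$ and $\mu r=n^{o(1)}$, then*
$$\|\bar X-X_0\|_F\ge n^{-\chi}\|X_0\|_F\qquad\text{for any fixed }\ \chi>\frac{\log\frac1{1-\rho}}{\log\big(\eta(1-\rho)^2\big)}.$$
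*In addition, from almost every start the output has rank at least $cn/(\mu r)^2$.*

Neither part restricts the condition number of $X_0$, and the algorithm is not given $r$.

### 4.1 A scalar model of the trajectory

Write $P=P_{X_0}$ and $G_k=G_k(X_0,\cdot)$, and let $E^k=(X^k-X_0)/\epsilon_k$. For $e\in\mathbb R^r$, put $[e]=U\operatorname{diag}(e)V^T$. With probability tending to one, for $\delta=C\mu r\sqrt{\log n/n}$ and all $e$,
$$\|P\mathcal P_\Omega P-\rho P\|\le\delta,\qquad\|(\mathcal P_\Omega-\rho I)[e]\|\le\frac{C\mu r}{\sqrt n}\|e\|_\infty\le\delta\|e\|_\infty. \tag{11}$$

The first bound follows from Candès and Recht (2009, Theorem 4.1), which gives $C\sqrt{\rho\mu r\log n/n}$ with high probability when $\mu r\log n=o(\rho n)$. For the second, the centered mask $\Xi$ has independent bounded entries, so $\|\Xi\|\le C\sqrt n$ with high probability. Then apply Schur's inequality $\|\Xi\circ AB^T\|\le\|\Xi\|\max_i\|A_{i\cdot}\|_2\max_j\|B_{j\cdot}\|_2$.

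The rest of the proof is deterministic and uses only (11). Let $s^k\in\mathbb R^r$ list the nonzero singular values of $X_0/\epsilon_k$. Define, coordinatewise,
$$e^0=s^0,\qquad x^k=s^k-(1-\rho)e^k,\qquad e^{k+1}=\theta^{-1}\big((1-\rho)e^k+\psi(x^k)\big).$$
Then $x^0=\rho s^0$ and $x^{k+1}=\rho s^{k+1}+\frac{1-\rho}{\theta}(x^k-\psi(x^k))$. By induction,
$$\rho s^k\le x^k\le s^k. \tag{12}$$
In particular $e^k\ge0$, and $\omega_k=\|e^k\|_\infty$ satisfies
$$\omega_0=\gamma_c^{-1/2},\qquad\frac{(1-\rho)\omega_k}{\theta}\le\omega_{k+1}\le\frac{(1-\rho)\omega_k+1}{\theta}. \tag{13}$$

Our model for $E^k$ is $\tilde E^k=-\Pi[e^k]$, and $\tilde E^0=E^0$. Put
$$H^k=(\mathcal P_\Omega-\rho I)[e^k],\qquad B_k=I-D\psi([x^k]).$$
Then $X_0/\epsilon_k+\tilde E^k=[x^k]+H^k$ and $\Pi H^k=-\rho\,\Pi[e^k]$. By Lemma 2.1, $B_k=PB_kP$, $0\preceq B_k\preceq2I$, and
$$\big\|\psi([x^k]+H^k)-[\psi(x^k)]-H^k\big\|_F\le2\|PH^k\|_F+\|H^k\|\,\|H^k\|_F.$$
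We have $\|H^k\|_F\le\sqrt r\,\omega_k$, and (11) gives $\|PH^k\|_F\le\delta\sqrt r\,\omega_k$ and $\|H^k\|\le\delta\omega_k$. Substituting in (2),
$$\|G_k(\tilde E^k)-\tilde E^{k+1}\|_F\le\theta^{-1}\delta\sqrt r\,\omega_k(2+\omega_k). \tag{14}$$

### 4.2 Recovery below the threshold

**Proof of Theorem 4.1(a)** Here $\theta>1-\rho$, so $\omega_k\le C$ by (13). Also $\delta\sqrt r\to0$.

We first bound products of the $B_k$. By Lemma 2.1(a) they have common eigenvectors, with eigenvalues $1-\psi[a,b]$ on $T_{X_0}$. Such an eigenvalue can exceed $1$ only if $a$ and $b$ are both positive. For $0<b\le a$,
$$-\psi[a,b]\le2\min(b,1/b).$$
Indeed, $|\psi'(x)|\le\min(1,1/x)$ settles the case $b\ge\frac12$. If $b<\frac12$ and $a\le1$, then $\psi[a,b]\ge0$ because $\psi$ increases on $[0,1]$. If $b<\frac12$ and $a>1$, then $-\psi[a,b]\le\psi(b)/(a-b)\le2b$.

For a fixed pair $i,j$, (12) places $b=\min(x_i^k,x_j^k)$ in $[\rho y_k,y_k]$, where $y_k=\min(s_i^k,s_j^k)$ is geometric with ratio $1/\theta$. Hence $\sum_k\min(b,1/b)\le2/(\rho(1-\theta))$. Every product of consecutive $B_k$ therefore has norm at most a constant $C_1$, independent of $r$ and $\Sigma$.

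Let $M_k=\theta^{-1}\Pi B_k$. Since $\|P\Pi P-(1-\rho)P\|\le\delta$,
$$\|M_{k+L-1}\cdots M_k\|\le\theta^{-L}\big(C_1(1-\rho)^{L-1}+L2^L\delta\big).$$
This is at most $\frac12$ for a suitable constant $L$ and all large $n$. So any product of $j$ consecutive $M_k$ has norm at most $C2^{-j/L}$.

By (14) and Lemma 2.1(b), the deviation $\Delta^k=E^k-\tilde E^k$ satisfies $\Delta^0=0$ and
$$\Delta^{k+1}=M_k\Delta^k+\zeta_k,\qquad\|\zeta_k\|_F\le C\big(\delta\sqrt r+\delta\|\Delta^k\|_F+\|\Delta^k\|_F^2\big).$$
Unrolling the recursion gives $\|\Delta^k\|_F\le C\max_{j<k}\|\zeta_j\|_F$. Since $\delta\sqrt r\to0$, induction yields $\|\Delta^k\|_F\le C'\delta\sqrt r$ for all $k$. Thus $\|E^k\|_F\le C\sqrt r$, as claimed. ■

### 4.3 Failure above the threshold

Theorem 3.4 leaves open the possibility that the zero-filled start lies in the exceptional null set. We exclude this with a certificate of divergence. Fix $a$ with $\rho<a<1-\theta$, and let $\beta=(1-a)/\theta>1$. On $\mathcal N$ define
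$$G(E)=\theta^{-1}\big(E-\Pi\psi(P^\perp E)\big),\qquad h(E)=\sqrt a\,\|E\|_F-\sqrt{2F(P^\perp E)}.$$

**Lemma 4.2** *The function $h$ is 2-Lipschitz, and $h(G(E))\ge\beta h(E)$ whenever $h(E)\ge0$.*

**Proof** Fix $E\ne0$, and put $Y=P^\perp E$ and $W=(Y^TY+I)^{p/2-1}$. Let $\mathcal W$ be the self-adjoint operator on $\mathcal N$ with
$$\langle Z,\mathcal WZ\rangle=\operatorname{Tr}\big(W(P^\perp Z)^T(P^\perp Z)\big).$$
Then $0\preceq\mathcal W\preceq I$ and $\mathcal WE=\Pi\psi(Y)$. Concavity of $F$ in $Y^TY$ gives the usual IRLS majorization
$$2F(P^\perp Z)\le c_E+\langle Z,\mathcal WZ\rangle,$$
with equality at $Z=E$. Taking $Z=0$ shows that $c_E\ge0$.

The gradient of $F(P^\perp\cdot)$ on $\mathcal N$ at $E$ is $\mathcal WE$, and $\|\mathcal WE\|_F^2\le\langle E,\mathcal WE\rangle\le2F(Y)$. So $\sqrt{2F(P^\perp\cdot)}$ is 1-Lipschitz, which proves the first claim.

Put $w(Z)=\langle Z,\mathcal WZ\rangle/\|Z\|_F^2$ and $\mathcal R(Z)=2F(P^\perp Z)/\|Z\|_F^2$. If $h(E)\ge0$, then $w(E)\le\mathcal R(E)\le a$. Since $G(E)=\theta^{-1}(I-\mathcal W)E$, taking the inner product with $E$ gives $\|G(E)\|_F\ge\beta\|E\|_F$.

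Passing from $E$ to $G(E)$ reweights the spectral measure of $\mathcal W$ by the decreasing function $(1-t)^2$ on $[0,1]$. Hence $w(G(E))\le w(E)$, and
$$\mathcal R(G(E))\le\frac{c_E}{\|G(E)\|_F^2}+w(G(E))\le\frac{c_E}{\|E\|_F^2}+w(E)=\mathcal R(E).$$
The second claim now follows from $h(Z)=\|Z\|_F\big(\sqrt a-\sqrt{\mathcal R(Z)}\big)$. ■

**Proof of Theorem 4.1(b)** In proving the error bound, constants may also depend on $a$. The matrix $X_0/\epsilon_k+PE^k$ has rank at most $2r$. By Lemma 2.1(c), $\|E^{k+1}-G(E^k)\|_F\le C\sqrt r$. Thus
$$h(E^k)\ge0\quad\Longrightarrow\quad h(E^{k+1})\ge\beta h(E^k)-C_2\sqrt r. \tag{15}$$

We next find a time at which $h$ is large. With $A=P\Pi P$, (11) gives
$$\|P^\perp\tilde E^k\|_F^2=\langle[e^k],(A-A^2)[e^k]\rangle\le(\rho+\delta)\|\tilde E^k\|_F^2,\qquad\|\tilde E^k\|_F^2\ge(1-\rho-\delta)\,\omega_k^2.$$
Since $2F(Y)\le\|Y\|_F^2$, we get $h(\tilde E^k)\ge c\,\omega_k$ for large $n$. By (13), $\omega_k$ grows geometrically. So for some $k_0\le C\log(2r)$,
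$$h(\tilde E^{k_0})\ge C_2\sqrt r/(\beta-1)+2.$$
Each $G_k$ is $(2/\theta)$-Lipschitz, so (13) and (14) give $\|E^{k_0}-\tilde E^{k_0}\|_F\le\delta(2r)^C=o(1)$. Iterating (15) now yields
$$\|E^{k_0+j}\|_F\ge h(E^{k_0+j})\ge\beta^j\qquad(j\ge0).$$

Take the least $j$ with $\beta^j\ge2\sqrt n/(1-\theta)$, so that $j=\log n/(2\log\beta)+O(1)$. By (1),
$$\|\bar X-X_0\|_F\ge\tfrac12\epsilon_{k_0+j}\beta^j=\tfrac12\epsilon_{k_0}(1-a)^j.$$
Here $\epsilon_{k_0}\ge n^{-o(1)}\|X_0\|_F$ and $2\log\beta=\log(\eta(1-a)^2)$. Choosing $a$ close enough to $\rho$ proves the error bound.

For the rank, write $X_{\rm ls}=\rho X_0+(\mathcal P_\Omega-\rho I)X_0$. By (10) and (11),
$$\sqrt{(1-\theta)(\rho-\delta)}\,\|X_0\|_F\le\rho\|X_0\|_F+\sqrt{2R}\,\frac{C\mu r}{\sqrt n}\|X_0\|.$$
Since $1-\theta>\rho$, this gives $R\ge cn/(\mu r)^2$. ■

## 5. Comparison with the published experiments

Put $d=r(2n-r)/n^2$, so that the degrees of freedom ratio used by Mohan and Fazel to measure hardness is $\mathrm{FR}=d/\rho$. For large random instances, Vu et al. (2022, equation (17)) give the estimate
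$$\lambda\approx\big(\sqrt{\rho(1-d)}-\sqrt{d(1-\rho)}\big)^2 .$$
Table 1 evaluates $\eta^*$ from this estimate. The table is only an illustration, and none of our proofs relies on it. It reproduces the observed need for smaller $\eta$ on hard problems, and indicates that the sampling rate matters as well as FR.

| $n$ | $r$ | $\rho$ | FR | $\eta$ used | estimated $\eta^*$ |
|---|---|---|---|---|---|
| 100 | 10 | 0.57 | 0.34 | 1.1 | 1.40 |
| 500 | 10 | 0.20 | 0.20 | 1.1 | 1.15 |
| 500 | 10 | 0.12 | 0.33 | 1.1 | 1.048 |
| 1000 | 50 | 0.20 | 0.49 | 1.03 | 1.044 |
| 1000 | 30 | 0.10 | 0.59 | 1.03 | 1.012 |
| 500 | 20 | 0.10 | 0.78 | 1.03 | 1.003 |

Table 1: Estimated critical ratios for instances in Mohan and Fazel (2012).

Three of these instances were solved with $\eta$ above the estimate. This is consistent with Theorem 3.4 for two reasons. Success was declared at relative error $10^{-3}$, and the weights were computed from a truncated SVD. The truncation was introduced to save time, but it also removes the speed limit.

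**Proposition 5.1** *Let $X_0\in\mathcal L$ have rank $r$ and $\lambda(X_0)>0$. Modify Algorithm 1 by computing $W^k$ from the best rank-$r$ approximation $X_r^k$ of $X^k$. If $\|X^0-X_0\|_F$ and $\gamma^0$ are small enough, then $X^k\to X_0$ for every $\eta>1$.*

**Proof** The modified step is
$$X^{k+1}=X^k-\Pi(X^k-X_r^k)-\epsilon_k\Pi\psi(X_r^k/\epsilon_k).$$
We use the expansion $X-X_r=P_{X_0}^\perp(X-X_0)+O(\|X-X_0\|_F^2)$ (Vu et al., 2022, Proposition 1). In a small ball around $X_0$, it gives
$$\|X^{k+1}-X_0\|_F\le\big(1-\lambda(X_0)/2\big)\|X^k-X_0\|_F+\sqrt r\,\epsilon_k.$$
The ball is invariant when $\epsilon_0$ is small, and $\epsilon_k\to0$. ■

## 6. Conclusions and future directions

A geometric schedule makes short IRLS select solutions by their conditioning. From almost every start, the algorithm avoids any solution whose linearized condition number exceeds $(1-\eta^{-1/2})^{-1/2}$, however low its rank. For $p<1$ the resulting limit $\eta^*=(1-\lambda)^{-2}$ is sharp on every instance. For random completion of small rank at a fixed sampling rate, the corresponding limit $(1-\rho)^{-2}$ is sharp from the standard start.

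### 6.1 Future directions

**Exact least squares steps.** Our arguments use the bound (1) and the gradient structure of the short step. They do not cover IRLS-$p$ with exact least squares solves.

**Boundary cases.** We have not decided the case $\eta=\eta^*$. For $p=1$ we have proved only the negative half of Theorem 3.4.

**Sparser sampling.** Theorem 4.1 keeps $\rho$ fixed, and its constants are not optimized. It remains open whether $\eta<\eta^*$ suffices from the zero-filled start when FR stays bounded away from zero.

## Appendix A. Proofs of Lemmas 2.1 and 2.2

Differentiation gives $\psi'(x)=(1+x^2)^{p/2-2}\big(1-(1-p)x^2\big)$, so
$$|\psi'(x)|\le(1+x^2)^{-1/2}. \tag{16}$$
Let $\hat Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. Since $\psi$ is odd, $\widehat{\psi(Y)}=\psi(\hat Y)$.

**Proof of Lemma 2.1** Part (a) is the Daleckii–Krein formula for the derivative of a function of a symmetric matrix (Bhatia, 1997, Chapter V), applied to $\hat Y$. It says that in an eigenbasis the derivative multiplies entries by the divided differences of $\psi$. The strict bounds follow from (16).

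There is a positive measure $\tau$ on $[1,\infty)$ with $(1+t)^{p/2-1}=\int(s+t)^{-1}d\tau(s)$ for $t\ge0$. For $p=0$ it is the unit mass at $1$. For $p>0$ it has density $\pi^{-1}\sin(\pi p/2)(s-1)^{p/2-1}$. We have $\int s^{-1}d\tau=1$, and $\int s^{-1/2}d\tau<\infty$ if $p<1$.

With $R_s=(\hat Y+i\sqrt s\,I)^{-1}$,
$$\widehat{\psi(Y)}=\int\operatorname{Re}R_s\,d\tau(s),\qquad\widehat{D\psi(Y)Z}=-\int\operatorname{Re}(R_s\hat ZR_s)\,d\tau(s).$$
Let $R_s'$ be the corresponding resolvent for $Y'$. Then $\|R_s\|\le s^{-1/2}$ and $\|R_s-R_s'\|\le s^{-1}\|Y-Y'\|$. Since $\int s^{-3/2}d\tau\le1$, this proves (b).

The difference $R_s-R_s'$ has rank at most $2\operatorname{rank}(Y-Y')$ and norm at most $2s^{-1/2}$. Integrating its Frobenius norm proves (c). ■

**Proof of Lemma 2.2** For $a>0$ and any real $b$, we have $|\psi[a,b]|\le4/a$. This follows from $|\psi|\le1$ when $|a-b|\ge a/2$, and from (16) otherwise.

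Work in singular bases of $Y$. By Lemma 2.1(a), $D\psi(Y)$ maps $\sigma_iu_iv_j^T$ to a combination of $u_iv_j^T$ and, when $\sigma_j>0$, $u_jv_i^T$. Both coefficients are at most $4$ in absolute value. Together with the transposed statement, this gives
$$\|D\psi(Y)(YK)\|_F\le8\|K\|_F,\qquad\|D\psi(Y)(K'Y)\|_F\le8\|K'\|_F. \tag{17}$$

The lemma is trivial for $R=0$. Otherwise, any $Z\in T_X$ can be written as $XK+K'X$ with $\|K\|_F,\|K'\|_F\le\|Z\|_F/\sigma_R(X)$. Put $Y=X/\epsilon+E$, so that $X=\epsilon(Y-E)$. By (17),
$$\|D\psi(Y)Z\|_F\le\frac{2\epsilon(8+\|E\|)}{\sigma_R(X)}\|Z\|_F,$$
which is (3).

Integrating (3) along the segment from $P_X^\perp E$ to $E$ gives
$$\psi(X/\epsilon+E)=\psi(X/\epsilon+P_X^\perp E)+O(\epsilon)=\psi(X/\epsilon)+\psi(P_X^\perp E)+O(\epsilon).$$
Since $\psi(X/\epsilon)=S_X+O(\epsilon^\nu)$, we obtain (4).

Finally, the remainder in (4) has a 4-Lipschitz derivative in $E$, by Lemma 2.1(b). A difference quotient with step $\epsilon^{\nu/2}$ shows that this derivative is $O(\epsilon^{\nu/2})$. As $\psi$ maps $T_X^\perp$ into itself, (5) follows. ■
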